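# Sharp bounds on the bias of sequential regenerative MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MCMC runs stopped at the first regeneration after time $n$, and ask how small the bias of an estimator based on such runs can be. The bounds are uniform over all chains with asymptotic variance at most $\sigma^2$ and Lorden overshoot constant at most $N$. No higher moments are assumed. As $n/N\to\infty$, the worst-case bias of the sample average is asymptotic to $c_*\sigma\sqrt N/n$ with $c_*\approx0.330$, so the classical rate $n^{-2}$ does not hold uniformly. For $n\ge64N$, the least worst-case bias of any estimator based on one run is of order $\sigma N^{3/2}/n^2$. For $l$ independent runs it is $(\sigma\sqrt N/n)\,[(1+o(1))N/(16n)]^l$, up to absolute constants. For each fixed $l$ the optimal order is attained by an explicit estimator which requires knowledge of $N$ and has mean square error at most $(1+o(1))\sigma^2/(nl)$.

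## 1. Introduction

Consider the task of computing an expectation $\theta=\pi(f)$ by simulating a Markov chain whose regeneration times can be observed. Łatuszyński, Miasojedow and Niemiro [9] stop the simulation at the first regeneration after a given time $n$ and report the sample average. They prove that its mean square error (MSE) is at most
$$\frac{\sigma_{\rm as}^2}{n}\Big(1+\frac{n_0}{n}\Big),$$
where $\sigma^2_{\rm as}$ is the asymptotic variance and $n_0$ is Lorden's bound on the mean overshoot. Only second moments of the regeneration blocks are needed.

The leading term of this bound cannot be lowered. We examine how far the estimator can be improved in the other component of its error, the bias. Bias is what remains when the outputs of many parallel runs are averaged. It is also the classical reason for using this stopping rule: for a fixed process with enough moments, Meketon and Heidelberger [13] showed that completing the last block reduces the bias from order $n^{-1}$ to $O(n^{-2})$. We determine what can be guaranteed when, as in [9], only bounds $\sigma_{\rm as}\le\sigma$ and $n_0\le N$ are available.

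Section 2 fixes the setting. In Section 3 we state the main result and prove its lower bound, which applies to every estimator. For $n\ge64N$ the minimax bias from one run is of order $\sigma N^{3/2}/n^2$. When $n/N$ is large, it decreases with the number of runs at the geometric rate $N/(16n)$, to first order. The obstruction is that a run can contain only one block of length $n$ or more.

In Section 4 we show that the sample average misses the optimal rate by a full power of $n$, and we find the exact constant in its worst-case bias.

Sections 5 and 6 construct estimators which attain the optimal order and keep the leading term of the MSE bound. As a consequence, the number of runs which can be averaged without loss of worst-case efficiency grows from order $n/N$ to order $(n/N)^3$, and it cannot grow further. Section 7 contains two examples, and Section 8 discusses earlier work and other stopping rules.

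## 2. Regenerative simulation

We use the setting of [9]. The kernel $P$ on a Polish space $\mathcal X$ is $\pi$-irreducible with stationary distribution $\pi$, and $\pi(|f|)<\infty$.

**Assumption 2.1 (Small set).** For some set $J$ with $\pi(J)>0$, some $\beta>0$ and some probability measure $\nu$, we have $P(x,\cdot)\ge\beta\nu(\cdot)$ for all $x\in J$.

The split chain started from $\nu$ regenerates at times $0=T_0<T_1<\cdots$. Put
$$\tau_k=T_k-T_{k-1},\qquad Y_k=\sum_{i=T_{k-1}}^{T_k-1}f(X_i),\qquad d_k=Y_k-\theta\tau_k,\qquad D_k=d_1+\dots+d_k .$$
The pairs $(d_k,\tau_k)$ are i.i.d. copies of a pair $(d,\tau)$, and $\mathbb Ed=0$ by Kac's theorem. Let $\mathcal G_k$ be generated by the first $k$ blocks, and write
$$m=\mathbb E\tau,\qquad \sigma_{\rm as}^2=\frac{\mathbb Ed^2}{m},\qquad n_0=\frac{\mathbb E\tau(\tau-1)}{m}.$$

Fix $\sigma>0$ and an integer $N\ge1$. We denote by $\mathcal C(\sigma,N)$ the class of models satisfying Assumption 2.1 with $\sigma_{\rm as}\le\sigma$ and $n_0\le N$. In this class
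$$\mathbb E\tau^2\le2Nm,\qquad \mathbb E|d|\tau\le m\sigma\sqrt{2N}.\tag{2.1}$$

Every finitely supported law of $(\tau,Y)$ on $\{1,2,\dots\}\times\mathbb R$ arises from a finite chain. For each atom $(t,y)$ take a deterministic path of $t$ states on which $f=y/t$. Let $J$ consist of the last states of the paths and let $\beta=1$. The measure $\nu$ chooses the first state of a path according to the given law. We therefore describe most examples by the law of $(\tau,Y)$ alone.

For an integer $h\ge0$ let
$$R(h)=\min\{k\ge0:T_k\ge h\},\qquad \Delta(h)=T_{R(h)}-h,\qquad \delta(h)=\mathbb E\Delta(h),$$
and put $\delta(h)=0$ for $h<0$. A *run with horizon $n$* consists of the first $R(n)$ blocks. The estimator of [9] is
$$\hat\theta_n=\frac1{T_{R(n)}}\sum_{k\le R(n)}Y_k=\theta+\frac{D_{R(n)}}{T_{R(n)}}.$$
Lorden's inequality [12] and Wald's identities give, as in [9, Section 3],
$$0\le\delta(h)\le N,\qquad m\,\mathbb ER(h)=h+\delta(h),\qquad \mathbb ED_{R(h)}=0,\qquad \mathbb ED_{R(h)}^2\le\sigma^2(h+N).\tag{2.2}$$
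The first Wald identity and (2.1) also give
$$\mathbb E\Delta(h)^2\le\mathbb E\sum_{k\le R(h)}\tau_k^2\le2N(h+N).\tag{2.3}$$

Let $u_s$ be the probability of a regeneration at time $s$. The following lemma lets us replace $u_s$ by $1/m$ without assuming aperiodicity.

**Lemma 2.2.** *If $e$ is nonnegative and monotone on a finite interval $I$ of nonnegative integers, then*
$$\Big|\sum_{s\in I}(mu_s-1)e(s)\Big|\le N\max_Ie .$$

*Proof.* Since $\sum_{s<h}u_s=\mathbb ER(h)$, we have $mu_s-1=\delta(s+1)-\delta(s)$. The sum of $mu_s-1$ over any interval therefore lies in $[-N,N]$. Now write $e(s)=\int_0^{\max e}\mathbb I(e(s)>v)\,dv$ and note that each set $\{e>v\}$ is an interval. ∎

Throughout, $\kappa=N/n$. The letter $C$ denotes an absolute constant which may change from line to line.

## 3. Main Theorem

An *estimator* is a possibly randomized function of the states and regeneration times of $l$ independent runs with horizon $n$, integrable under every model in $\mathcal C(\sigma,N)$. It may depend on $\sigma,N,n,l,\mathcal X$ and $f$, but not on $P$ or $\nu$. The minimax bias is
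$$B_{n,l}=\inf_{\tilde\theta}\ \sup_{\mathcal C(\sigma,N)}|\mathbb E\tilde\theta-\theta| .$$

**Theorem 3.1.** *Let $n\ge64N$ and $l\ge1$. Then*
$$\text{(i)}\quad B_{n,l}\ \ge\ \frac25\,\frac{\sigma\sqrt N}{n}\Big(\frac{\kappa}{16+8\kappa}\Big)^l,$$
$$\text{(ii)}\quad B_{n,l}\ \le\ C\,\frac{\sigma\sqrt N}{n}\Big(\frac{\kappa}{16}+C\kappa^{4/3}\Big)^l .$$

*(iii) The estimator $\theta^*_l$ defined in (5.1) and (6.1), which uses $N$ but not $\sigma$, satisfies throughout $\mathcal C(\sigma,N)$*
$$|\mathbb E\theta_l^*-\theta|\le C\,\frac{\sigma\sqrt N}{n}\,\kappa^l,\qquad
\mathbb E(\theta^*_l-\theta)^2\le\frac{\sigma^2}{nl}\times\begin{cases}1+C\sqrt\kappa,&l=1,\\ 1+C\kappa,&l\ge2.\end{cases}$$

The MSE of the mean of $L$ independent copies of an estimator equals its variance divided by $L$, plus its squared bias. Parts (i) and (iii) thus have the following consequence.

**Corollary 3.2.** *Let $n\ge64N$. Throughout $\mathcal C(\sigma,N)$, the mean of $L$ independent copies of $\theta_1^*$ has MSE at most*
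$$\frac{\sigma^2}{nL}\big(1+C\sqrt\kappa+CL\kappa^3\big).$$
*For every estimator based on one run, the mean of $L$ independent copies has worst-case MSE at least*
$$\frac{\sigma^2}{nL}\cdot\frac{L\kappa^3}{1700}.$$

**Remark 3.3.** The corollary concerns averages of separately computed estimates. Procedures which pool the data of several runs are covered by Theorem 3.1 with $l>1$. Part (i) puts no restriction on the variance of the estimator.

*Proof of Theorem 3.1 (i).* Put $p=N/(4n^2)$ and $y=0.9\,\sigma/\sqrt p$. For $v\in[0,1]$ consider the model
$$(\tau,Y)=\begin{cases}(1,0)&\text{with probability }1-p,\\ (n,y)&\text{with probability }p(1-v),\\ (2n,-y)&\text{with probability }pv.\end{cases}$$
These models share the same $\mathcal X$, $f$, $J$ and $\beta$. With $b=pn=\kappa/4$, their mean block lengths and targets are
$$m_v=m_0+bv\in[1,1+\kappa/2],\qquad \theta(v)=\frac{py(1-2v)}{m_v}=-\frac{2py}{b}+\frac{py(m_0+m_1)}{b\,m_v}.$$
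We have $n_0\le4n^2p=N$. Since $|\theta(v)|\le py$ and $\mathbb E\tau^2\le1+N$,
$$\sigma_{\rm as}\le\|Y\|_2+|\theta(v)|\,\|\tau\|_2\le y\sqrt p\,\big(1+\sqrt{p(1+N)}\big)\le0.9\,\sigma(1+\kappa)\le\sigma .$$
Hence all these models belong to $\mathcal C(\sigma,N)$.

A run ends as soon as it contains a block of length at least $n$. It has finitely many possible outcomes, and the probability of each is an affine function of $v$. Consequently the expectation of any estimator based on $l$ runs is a polynomial $Q(v)$ of degree at most $l$.

Let $v_0<\dots<v_{l+1}$ be the points where the Chebyshev polynomial of degree $l+1$, rescaled to $[0,1]$, equals $\pm1$. Write the divided difference at these points as $\Lambda F=\sum_i\lambda_iF(v_i)$. The signs of the $\lambda_i$ alternate. Applying $\Lambda$ to the Chebyshev polynomial shows that $\sum_i|\lambda_i|$ equals its leading coefficient $2^{2l+1}$.

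We have $\Lambda Q=0$, and the divided difference of $v\mapsto1/m_v$ is $(-b)^{l+1}/\prod_im_{v_i}$. Therefore
$$\max_i|Q(v_i)-\theta(v_i)|\ge\frac{|\Lambda\theta|}{2^{2l+1}}\ge py\,\frac{m_0+m_1}{2m_1^2}\Big(\frac b{4m_1}\Big)^l .$$
Here $py=0.45\,\sigma\sqrt N/n$, the next factor is at least $m_1^{-2}\ge0.98$, and $b/(4m_1)\ge\kappa/(16+8\kappa)$. ∎

## 4. Bounding the bias I – the sample average

Define
$$\psi(x)=\int_{(x-1)_+}^x\frac{v\,dv}{1+v}=\begin{cases}x-\ln(1+x),&0\le x\le1,\\ 1-\ln(1+1/x),&x\ge1,\end{cases}\qquad c_*=\max_{x>0}\frac{\psi(x)}x .$$
Since $\psi$ is convex on $[0,1]$, the maximum is attained at some $x_*\ge1$. Numerically, $x_*\approx1.31$ and $c_*\approx0.330$.

We first separate the last block of a run from the earlier ones. The proof of the following proposition is in Appendix A.

**Proposition 4.1.** *Let $h\ge N$ and $\chi_h=\min(1,\Delta(h)/h)$. In $\mathcal C(\sigma,N)$,*
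$$\text{(i)}\quad\mathbb E|D_{R(h)-1}|\chi_h\le\frac{64\,\sigma N}{\sqrt h},$$
$$\text{(ii)}\quad\mathbb E|D_{R(h)}|\chi_h\le\frac hm\,\mathbb E\big[|d|\min(1,\tau/h)^2\big]+\frac{66\,\sigma N}{\sqrt h}.$$

This leads to a nonasymptotic expansion of the bias.

**Theorem 4.2.** *Let $n\ge N$.*

*(i) For every model in $\mathcal C(\sigma,N)$,*
$$\Big|\mathbb E\hat\theta_n-\theta+\frac1m\mathbb E\big[d\,\psi(\tau/n)\big]\Big|\le\frac{67\,\sigma N}{n^{3/2}} .$$

*(ii) The worst-case bias satisfies*
$$\Big|\sup_{\mathcal C(\sigma,N)}|\mathbb E\hat\theta_n-\theta|-c_*\frac{\sigma\sqrt N}n\Big|\le\frac{C\sigma N}{n^{3/2}} .$$

*Proof.* (i) Let $\varphi(x)=x_+/(1+x_+)$ and $R=R(n)$. Since $\mathbb ED_R=0$,
$$\mathbb E\hat\theta_n-\theta=-\frac1n\,\mathbb E\big[(D_{R-1}+d_R)\,\varphi(\Delta(n)/n)\big].$$
By Proposition 4.1 (i), the term with $D_{R-1}$ is at most $64\sigma N/n^{3/2}$ in absolute value. Decomposing according to the time at which the last block starts, we get
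$$\mathbb E\big[d_R\,\varphi(\Delta(n)/n)\big]=\mathbb E\Big[d\sum_{s=0}^{n-1}u_sF(s)\Big],\qquad F(s)=\varphi\Big(\frac{s+\tau-n}n\Big).$$
On $[0,n]$ the function $F$ is nondecreasing and at most $\tau/n$, and its integral is $n\psi(\tau/n)$. Lemma 2.2 and a comparison of the sum with the integral give
$$\Big|m\sum_{s<n}u_sF(s)-n\psi(\tau/n)\Big|\le(N+1)\frac\tau n .$$
By (2.1), this error contributes at most $2N\sigma\sqrt{2N}/n^2\le3\sigma N/n^{3/2}$ to the bias.

(ii) We have $\psi(x)\le c_*x$ and $\psi(x)\le x^2/2$. For $t\ge1$ it follows that
$$\psi(t/n)^2=\Big(1-\frac1t\Big)\psi(t/n)^2+\frac1t\psi(t/n)^2\le\frac{c_*^2\,t(t-1)}{n^2}+\frac{t^2}{2n^3}.$$
The Cauchy–Schwarz inequality now gives
$$\frac1m\big|\mathbb E\,d\psi(\tau/n)\big|\le\sigma\Big(\frac{c_*^2N}{n^2}+\frac N{n^3}\Big)^{1/2},$$
and the upper bound follows from (i).

For the lower bound put $t=\lfloor x_*n\rfloor+1$ and $p=N/t^2$. Let $\tau=t$ with probability $p$ and $\tau=1$ otherwise, and let
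$$Y=\sigma\sqrt m\,\frac{\mathbb I(\tau=t)-p}{\sqrt{p(1-p)}}.$$
Then $\theta=0$, $\sigma_{\rm as}=\sigma$, $n_0\le N$ and $m\le1+\kappa$. Since $\sqrt p\,\psi(t/n)\ge c_*\sqrt N/(n+1)$,
$$\frac1m\mathbb E\,d\psi(\tau/n)=\sigma\sqrt{\frac{p(1-p)}m}\,\big[\psi(t/n)-\psi(1/n)\big]\ge(c_*-C\kappa)\frac{\sigma\sqrt N}n .$$
Another application of (i) completes the proof. ∎

For small $\kappa$, an average of $L$ copies of $\hat\theta_n$ therefore loses worst-case efficiency once $L$ reaches order $1/\kappa$. In Corollary 3.2 this happens only at order $1/\kappa^3$.

## 5. Bounding the bias II – one run

We make two changes to the sample average. First, we divide by the horizon rather than by the length of the run, and pay for the overshoot with a pilot estimate computed before the last block. This deals with the leading term in Theorem 4.2 (i). Second, we average over a short window of horizons. This deals with the effects of near periodicity, which Example 7.2 shows to be real.

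We begin with the effect of averaging on the mean overshoot. Put
$$\gamma(s)=\frac{\mathbb E(\tau-s)_+}m,\qquad \Gamma(h)=\sum_{s=1}^h\gamma(s),$$
with $\Gamma(h)=0$ for $h\le0$. On $h\ge0$ the function $\Gamma$ is nondecreasing, concave and at most $n_0/2$. Given a window length $g\ge1$, write $\bar F(h)=g^{-1}\sum_{i=0}^{g-1}F(h-i)$.

**Proposition 5.1.** *In $\mathcal C(\sigma,N)$, for every integer $h$,*
$$|\bar\delta(h)-\bar\Gamma(h)|\le\frac{N^2}{2g}.$$

*Proof.* The numbers $q_i=\mathbb P(\tau>i)/m$, $i\ge0$, form a probability distribution with mean $n_0/2$. Decomposing according to the last regeneration in $[0,s]$ gives $\sum_{i\le s}q_i\,mu_{s-i}=1$. Hence
$$\sum_{i\ge0}q_i\big[\delta(s-i+1)-\delta(s-i)\big]=\sum_{i\le s}q_i(mu_{s-i}-1)=\sum_{i>s}q_i=\gamma(s+1).$$
Summing over $0\le s<h$ yields $\sum_iq_i\delta(h-i)=\Gamma(h)$. This identity is trivially true for $h\le0$, and it is preserved by window averaging. Since $0\le\delta\le N$, the function $\bar\delta$ has Lipschitz constant at most $N/g$. Thus
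$$|\bar\delta(h)-\bar\Gamma(h)|\le\sum_iq_i\,|\bar\delta(h)-\bar\delta(h-i)|\le\frac Ng\cdot\frac{n_0}2 .\qquad∎$$

Now let $n\ge64N$ and put
$$g=\lceil\sqrt{nN}\,\rceil\le n/4,\qquad H=\{n-g+1,\dots,n\},\qquad \bar h=n-\frac{g-1}2 .$$
Let $a_j=2^jN$ for $0\le j\le r$, where $r$ is determined by $n/8<a_r\le n/4$.

For $h\in H$, let $j(h)$ be the largest $j\le r$ such that $a_j\le T_{R(h)-1}$, and take $\tilde\theta_h=\hat\theta_{a_{j(h)}}$ as the pilot estimate. If there is no such $j$, put $j(h)=-1$ and $\tilde\theta_h=\hat\theta_{a_0}$. Our estimator is
$$\theta_1^*=\frac1{g\bar h}\sum_{h\in H}\Big(\sum_{k\le R(h)}Y_k-\Delta(h)\,\tilde\theta_h\Big).\tag{5.1}$$
It uses only the run with horizon $n$. With $U_h=\Delta(h)(\tilde\theta_h-\theta)$, its error is
$$\theta_1^*-\theta=\frac1{g\bar h}\sum_{h\in H}\big(D_{R(h)}-U_h\big).\tag{5.2}$$

*Proof of Theorem 3.1 (iii) for $l=1$: the bias.* By (2.2) and (5.2), it suffices to show that
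$$\Big|\frac1g\sum_{h\in H}\mathbb EU_h\Big|\le C\kappa\sigma\sqrt N.\tag{5.3}$$

We need two preliminary estimates. Let $a\ge N$ and $S=T_{R(a)}$. Suppose that a function $G$ and constants $G_0,b,c$ satisfy
$$0\le G_0\le ab,\qquad |G(S)-G_0|\le ab\chi_a+c .$$
Then $|G(S)/S-G_0/a|\le2b\chi_a+c/a$. Since $\mathbb ED_{R(a)}=0$, it follows that
$$\big|\mathbb E(\hat\theta_a-\theta)G(S)\big|\le2b\,\mathbb E|D_{R(a)}|\chi_a+c\,\sigma\sqrt{2/a}.\tag{5.4}$$
Next, summing two geometric series gives $\sum_ja_j\min(1,\tau/a_j)^2\le4\tau$. By Proposition 4.1 (ii) and (2.1),
$$\sum_{j=0}^r\mathbb E|D_{R(a_j)}|\chi_{a_j}\le C\sigma\sqrt N.\tag{5.5}$$

We now split $\mathbb EU_h$ according to the value of $j(h)$.

*Case $j(h)=-1$.* Here $R(h)=R(N)$ and $\Delta(h)\le T_{R(N)}$, so $|U_h|\le|D_{R(N)}|$. By (2.3), $\|T_{R(N)}\|_2\le3N$. As $h\ge3n/4$, this event has probability at most $16\kappa^2$. By the Cauchy–Schwarz inequality it contributes at most $4\kappa\sigma\sqrt{2N}$.

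*Case $j(h)=j$ with $0\le j<r$.* Write $a=a_j$ and $S=T_{R(a)}$. The event occurs exactly when some block starts in $[a,2a)$ and reaches $h$. Thus
$$\mathbb E\big[\Delta(h)\mathbb I(j(h)=j)\mid\mathcal G_{R(a)}\big]=G(S),\qquad G(s)=\sum_{i=s}^{2a-1}u_{i-s}\,e(i),$$
where $e(i)=\mathbb E(i+\tau-h)_+$ and empty sums are zero. The function $e$ is nondecreasing. For $i<2a$ we have $h-i\ge n/2$, so $e(i)\le\mathbb E\tau^2/(2n)\le m\kappa$. By Lemma 2.2,
$$\Big|G(s)-\frac1m\sum_{i=s}^{2a-1}e(i)\Big|\le N\kappa .$$
Hence (5.4) applies with $G_0=m^{-1}\sum_{i=a}^{2a-1}e(i)$, $b=\kappa$ and $c=N\kappa$. By (5.5) and the bound $\sum_ja_j^{-1/2}\le4N^{-1/2}$, these cases together contribute at most $C\kappa\sigma\sqrt N$.

*Case $j(h)=r$.* Write $a=a_r$ and $S=T_{R(a)}$. The event is $\{S<h\}$, so
$$\frac1g\sum_{h\in H}\mathbb E\big[\Delta(h)\mathbb I(j(h)=r)\mid\mathcal G_{R(a)}\big]=\bar\delta(n-S)=:G(S).$$
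Since $h-a\ge a$ for $h\in H$, concavity gives $0\le\Gamma(h-a)-\Gamma(h-S)\le N\chi_a/2$. Moreover $N/2\le4\kappa a$. By Proposition 5.1, (5.4) applies with $G_0=\bar\Gamma(n-a)$, $b=4\kappa$ and $c=N^2/(2g)$. Our choice of $g$ gives $c\,\sigma\sqrt{2/a}\le2\kappa\sigma\sqrt N$. Together with (5.5), this bounds the last contribution by $C\kappa\sigma\sqrt N$ and proves (5.3). ∎

*Proof of Theorem 3.1 (iii) for $l=1$: the MSE.* Fix $h\in H$ and $0\le j\le r$. On the event $\{j(h)=j\}$, block $R(h)$ comes after block $R(a_j)$ and starts before time $8a_j$. Applying (2.3) to the blocks after $R(a_j)$, we get
$$\mathbb E\big[\Delta(h)^2\mathbb I(j(h)=j)\mid\mathcal G_{R(a_j)}\big]\le18Na_j .$$
Since $\mathbb E(\hat\theta_{a_j}-\theta)^2\le2\sigma^2/a_j$, it follows that
$$\mathbb E\,U_h^2\,\mathbb I(j(h)=j)\le36\sigma^2N .$$
The same bound holds for $j=-1$, where $|U_h|\le|D_{R(N)}|$.

If $j(h)=j<r$, then $R(h)=R(a_{j+1})$. So $\mathbb ED_{R(h)}^2\mathbb I(j(h)=j)$ is at most $2\sigma^2a_{j+1}$ for $j<r$, and at most $2\sigma^2n$ for $j=r$. We apply the Cauchy–Schwarz inequality on each of these events and sum over $j$ to obtain
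$$\mathbb E|D_{R(h)}U_h|\le C\sigma^2\sqrt{nN},\qquad \mathbb EU_h^2\le36\sigma^2N(r+2)\le C\sigma^2\sqrt{nN}.$$
Hence $\mathbb E(D_{R(h)}-U_h)^2\le\sigma^2n(1+C\sqrt\kappa)$. The claim follows from (5.2), Jensen's inequality and $\bar h\ge n(1-\sqrt\kappa/2)$. ∎

## 6. Bounding the bias III – several runs

Let $l\ge2$. The pilot estimate for one run can now be taken from the other runs. Independence then makes the bias factorize.

Denote by $\theta_1^{*(i)}$ the estimator (5.1) computed from run $i$. Using the blocks of run $i$, define
$$\Phi_i(x)=\frac1n\Big(\sum_{k\le R(n)}Y_k-\Delta(n)\,x\Big).$$
With indices of runs taken modulo $l$, put
$$\theta_l^*=\frac1l\sum_{i=1}^l\Phi_{i+l-1}\circ\dots\circ\Phi_{i+1}\big(\theta_1^{*(i)}\big).\tag{6.1}$$

*Proof of Theorem 3.1 (iii) for $l\ge2$.* For run $i$ write $W_i=D_{R(n)}/n$, $Z_i=\Delta(n)/n$ and $V_i=\theta_1^{*(i)}-\theta$. These triples are i.i.d. By (2.2), (2.3) and the case $l=1$,
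$$\mathbb EW=0,\qquad \mathbb EW^2\le\frac{\sigma^2}n(1+\kappa),\qquad 0\le\mathbb EZ\le\kappa,\qquad \mathbb EZ^2\le4\kappa,$$
$$|\mathbb EV|\le\frac{C\sigma\kappa^{3/2}}{\sqrt n},\qquad \mathbb EV^2\le\frac{C\sigma^2}n .$$
Since $\Phi_i(x)-\theta=W_i-Z_i(x-\theta)$, we have $\theta_l^*-\theta=\sum_{k=0}^{l-1}(-1)^kA_k$, where
$$A_k=\frac1l\sum_iW_iZ_{i+1}\cdots Z_{i+k}\quad(k\le l-2),\qquad A_{l-1}=\frac1l\sum_iV_iZ_{i+1}\cdots Z_{i+l-1}.$$
The bias is therefore $(-\mathbb EZ)^{l-1}\mathbb EV$, which satisfies the stated bound.

For $k\le l-2$ the summands of $A_k$ are centred, and each is independent of all but at most $2k+1$ of them. Thus
$$\mathbb EA_k^2\le C(2k+1)(4\kappa)^k\frac{\sigma^2}{nl}.$$
This also holds for $k=l-1$, by Jensen's inequality, because then $2k+1\ge l$. As $4\kappa\le1/16$, Minkowski's inequality gives
$$\mathbb E\Big(\sum_{k\ge1}(-1)^kA_k\Big)^2\le C\kappa\,\frac{\sigma^2}{nl}.$$
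The remaining terms are computed by independence:
$$l\,\mathbb EA_0A_k=\mathbb EW^2\,(\mathbb EZ)^k\qquad(0\le k\le l-2),$$
$$l\,\mathbb EA_0A_{l-1}=\mathbb E(WV)(\mathbb EZ)^{l-1}+(l-1)\,\mathbb EV\,\mathbb E(WZ)(\mathbb EZ)^{l-2}.$$
Hence $\mathbb EA_0^2\le(1+\kappa)\sigma^2/(nl)$ and $\sum_{k\ge1}|\mathbb EA_0A_k|\le C\kappa\sigma^2/(nl)$. Adding the terms proves the MSE bound. ∎

To obtain the constant $1/16$ we use only the final part of each additional run, and choose the step sizes at Chebyshev nodes. We make no claim about the variance of the resulting estimator.

*Proof of Theorem 3.1 (ii).* For $l=1$ the bound follows from (iii). For $l\ge2$ take the window length $g=\lceil n\kappa^{1/3}\rceil\le n/3$. Using the blocks of run $i$, define
$$\Psi_i(x)=\frac1{g^2}\sum_{h=n-g+1}^n\ \sum_{k=R(h-g)+1}^{R(h)}(Y_k-x\tau_k).$$
By (2.2),
$$\mathbb E\Psi_i(x)=(\theta-x)(1+\xi),\qquad \xi=\frac{\bar\delta(n)-\bar\delta(n-g)}g .$$
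By Proposition 5.1, $\xi$ differs by at most $N^2/g^2\le\kappa^{4/3}$ from an average of values $\gamma(s)$ with $s-1\ge n-2g$. The inequality $(t-s)_+\le(t-1)^2/(4(s-1))$ gives $0\le\gamma(s)\le N/(4(s-1))$. For every model in the class, $\xi$ therefore lies in the interval
$$I=\Big[-\kappa^{4/3},\ \frac N{4(n-2g)}+\kappa^{4/3}\Big],\qquad |I|\le\frac\kappa4+C\kappa^{4/3}.$$

Let $z_2,\dots,z_l$ be the zeros of the Chebyshev polynomial of degree $l-1$ rescaled to $I$. Then $\prod_i|\xi-z_i|\le2(|I|/4)^{l-1}$ for all $\xi\in I$. Put
$$x_1=\theta_1^{*(1)},\qquad x_i=x_{i-1}+\frac{\Psi_i(x_{i-1})}{1+z_i}\quad(2\le i\le l).$$
Since the runs are independent,
$$|\mathbb Ex_l-\theta|=|\mathbb Ex_1-\theta|\prod_{i=2}^l\frac{|z_i-\xi|}{1+z_i}\le C\,\frac{\sigma\sqrt N}n\,\kappa\,\Big(\frac{|I|}{4(1-\kappa^{4/3})}\Big)^{l-1}.$$
This implies (ii). ∎

## 7. Examples

The first example shows that the sample average can have bias of order $1/n$ for a reversible chain and a bounded function.

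**Example 7.1.** Let $\mathcal X=\{0,1\}$, $P(0,1)=n^{-2}$, $P(1,0)=n^{-1}$ and $f(x)=x$. Take $J=\{0\}$, $\beta=1$ and $\nu=P(0,\cdot)$. With probability $n^{-2}$ a block has $(\tau,Y)=(G+1,G)$, where $G$ is geometric with mean $n$. Otherwise $(\tau,Y)=(1,0)$. Thus $\theta=1/(n+1)$, $n_0\le2$ and $\sigma_{\rm as}^2\to2$. Theorem 4.2 (i) yields
$$n(\mathbb E\hat\theta_n-\theta)\longrightarrow-\int_0^\infty x\psi(x)e^{-x}\,dx<0 .$$

The second example shows that the order $n^{-3/2}$ of the remainder in Theorem 4.2 (i) cannot be improved, even for blocks of length at most two.

**Example 7.2.** Let $n$ be even. Take $(\tau,Y)=(1,\sqrt n)$ with probability $2/n$ and $(\tau,Y)=(2,0)$ otherwise. Then $n_0\le1$, $\theta\sim n^{-1/2}$ and $\sigma_{\rm as}^2\to1$.

The number $K$ of blocks of length one in a run converges in distribution to a Poisson variable $K_\infty$ with mean $1$. It is uniformly integrable, being dominated by a binomial variable with parameters $n$ and $2/n$. The run has length $n$ if $K$ is even and $n+1$ if $K$ is odd. Also $D_{R(n)}/\sqrt n=K-1+o(1)$ uniformly. Hence
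$$\mathbb E\hat\theta_n-\theta=-\frac{\mathbb E\,D_{R(n)}\mathbb I(K\text{ odd})}{n(n+1)}\sim-\frac{\mathbb E(K_\infty-1)\mathbb I(K_\infty\text{ odd})}{n^{3/2}}=-\frac{e^{-2}}{n^{3/2}},$$
whereas the term containing $\psi$ is $O(n^{-2})$.

## 8. Connections with other results

### 8.1. Related results on the bias

The closest earlier work is that of Meketon and Heidelberger [13]. Their analysis was extended to budget constraints and parallel replications by Glynn and Heidelberger [5, 6], and Awad and Glynn [1] compared several low-bias estimators of steady-state means. These are asymptotic results for a fixed process, so they do not conflict with our examples, in which the chain changes with $n$. In the class $\mathcal C(\sigma,N)$ the classical exponent $2$ turns out to be optimal for one run, but the sample average does not attain it.

The nonasymptotic results of [9, 10, 11] concern the MSE. A nonasymptotic bound of order $n^{-3/2}$ for the bias of the sequential ratio estimator is given by Bozzi [3, Section 6.1.2], for a bounded target function and using moment bounds on the overshoot. Since $\psi(x)^2\le x^3$, Theorem 4.2 (i) gives
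$$|\mathbb E\hat\theta_n-\theta|\le\sigma\big(\sqrt{\mathbb E\tau^3/m}+67N\big)\,n^{-3/2}$$
for unbounded functions as well, and Example 7.2 shows that the exponent in this inequality is sharp. The estimator $\theta_1^*$ achieves $n^{-2}$ with second moments only. We know of no earlier minimax lower bound on the bias under this stopping rule.

Exactly unbiased estimators can be built by randomized truncation under suitable assumptions [2, 7, 8]. See [16] for a comparison with biased estimators in parallel computation. These methods do not have a fixed horizon. Theorem 3.1 (i) shows that no fixed number of runs with horizon $n\ge64N$ admits an estimator unbiased throughout $\mathcal C(\sigma,N)$.

Several ingredients of our proofs are borrowed. Reducing minimal bias to polynomial approximation is standard in the estimation of functionals, see e.g. [15]. Correcting a total by a ratio computed from other observations is the idea behind Mickey's estimators in survey sampling [14]. The stationary renewal identity behind Proposition 5.1 was used by Carlsson and Nerman [4] to prove Lorden's inequality. The step sizes in Section 6 are those of the classical Chebyshev iteration.

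### 8.2. Sequential vs other stopping rules

In [9] the sequential rule is proposed as an alternative to fixing either the number of steps or the number of blocks. In terms of minimax bias it lies strictly between the two.

Suppose that every run has exactly $n\ge64N$ steps. Take $p$ and $y$ as in the proof of Theorem 3.1 (i). Let a block have length $n+1$ with probability $p$ and length $1$ otherwise. Let $f$ vanish except at the last state of a long block. In one model that state has $f=y$, and in a second model it is a different state with $f=-y$. Both models belong to $\mathcal C(\sigma,N)$ by the same computation as before. Their first $n$ steps have the same law, while $\theta=\pm py/m$. The worst-case bias is thus at least $\frac25\sigma\sqrt N/n$, however many runs are used.

Suppose instead that the number of blocks is fixed. Consider the recursion
$$x_1=\frac{Y_1}{\tau_1},\qquad x_k=x_{k-1}+\frac{Y_k-x_{k-1}\tau_k}{N+1}.$$
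Then $\mathbb Ex_k-\theta=(1-m/(N+1))^{k-1}\,\mathbb E(d/\tau)$. Since $m\le N+1$ and $|\mathbb E(d/\tau)|\le\sigma\sqrt{N+1}$, the bias decays exponentially in the expected cost $km$, uniformly in the class. The polynomial barrier in Theorem 3.1 (i) is therefore due to the stopping rule, and not only to the weak moment assumptions.

### 8.3. Limitations

The chains used in Theorem 3.1 (i) are not reversible, and we do not claim that bound for the reversible subclass. It also relies on the law of $\tau$ being unknown. If $J=\mathcal X$ and $\beta$ is known, then $\delta(n)=(1-\beta)/\beta$ and $\sum_{k\le R(n)}Y_k/(n+\delta(n))$ is unbiased.

We have not optimized the constants $C$. Finally, for one run our MSE bound has relative remainder $C\sqrt\kappa$, compared with $\kappa$ for the sample average. We do not know whether a remainder of order $\kappa$ is compatible with the optimal bias when $l=1$.

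## Appendix A. Proof of Proposition 4.1

(i) Let $I=[a,a')\subseteq[0,h)$ be an interval of integers with $a'-a\le N$. We first show that
$$\mathbb E\sum_{k:\,T_k\in I}|D_k|\le\frac{15\sqrt2\,\sigma N\sqrt h}{m}.\tag{A.1}$$
Mark with a prime the quantities computed from the blocks following block $R(a)$. If $T_{R(a)+i}\in I$, then $T'_i<N$, that is, $i<R'(N)$. The sum in (A.1) is therefore at most
$$R'(N)\Big(|D_{R(a)}|+\max_{i\le R'(N)}|D_i'|\Big).$$
By (2.3) and the second Wald identity,
$$\|mR(N)\|_2\le\|T_{R(N)}\|_2+\|T_{R(N)}-mR(N)\|_2\le3N+2N .$$
By (2.2) and Doob's inequality, the expression in parentheses has $L^2$ norm at most $\sigma\sqrt{2h}+2\sigma\sqrt{2N}\le3\sigma\sqrt{2h}$. The Cauchy–Schwarz inequality gives (A.1).

Put $e(s)=\mathbb E(s+\tau-h)_+$. Conditioning on $\mathcal G_k$ for each $k$, we obtain
$$\mathbb E|D_{R(h)-1}|\Delta(h)=\mathbb E\sum_{k:\,T_k<h}|D_k|\,e(T_k).$$
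Partition $[0,h)$ into the intervals $I_i=[h-(i+1)N,\,h-iN)\cap[0,h)$, $i\ge0$. On $I_i$ we have $e\le\mathbb E(\tau-iN)_+$, and
$$\sum_{i\ge0}\mathbb E(\tau-iN)_+\le\mathbb E\big(\tau+\tau^2/N\big)\le3m .$$
By (A.1), $\mathbb E|D_{R(h)-1}|\Delta(h)\le45\sqrt2\,\sigma N\sqrt h\le64\,\sigma N\sqrt h$. Since $\chi_h\le\Delta(h)/h$, this proves (i).

(ii) Let $F(s)=\min(1,(s+\tau-h)_+/h)$. Then
$$\mathbb E|d_{R(h)}|\chi_h=\mathbb E\Big[|d|\sum_{s=0}^{h-1}u_sF(s)\Big].$$
On $\{0,\dots,h-1\}$ the function $F$ is nondecreasing, is at most $\min(1,\tau/h)$, and is nonzero at no more than $\min(\tau,h)$ points. Lemma 2.2 gives
$$m\sum_{s<h}u_sF(s)\le h\min(1,\tau/h)^2+\frac{N\tau}h .$$
By (2.1) the last term contributes at most $\sigma N\sqrt{2N}/h\le2\sigma N/\sqrt h$. Adding (i) completes the proof. ∎
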